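# The Limits of Learning in Stochastic Machine Scheduling: PSPACE-Hardness of Approximation for Dependent Job Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine has to process $m$ classes of jobs without preemption so as to minimize the expected total weighted completion time. The processing time distributions depend on an unknown parameter with a known prior. We allow the classes to share this parameter, so that a job of one class can teach the scheduler about the others. The policy Shortest Expected Processing Time (SEPT), which ignores all observations, has performance guarantee $m$ for every prior with finite means.

We show that no efficient policy has a substantially better worst-case guarantee, unless PSPACE = BPP. For every $\epsilon>0$ it is PSPACE-hard to approximate the optimal value within $m^{1-\epsilon}$, even for an explicitly listed prior with finite support. This holds for weighted exponential jobs, and for unweighted jobs whose distributions are mixtures of at most two exponentials. For jobs that are both unweighted and exponential, we prove the weaker factor $m^{1/8-\epsilon}$. Unless the polynomial hierarchy collapses, policies with these guarantees cannot in general be represented by circuits of polynomial size, however much time is spent on finding them.

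## 1 Introduction

When the distributions of independent jobs are known, the expected total weighted completion time on a single machine is minimized by sorting the jobs by expected processing time over weight [21]. When the distributions depend on unknown parameters, each job also serves as an experiment. The scheduler then has to weigh the delay that a job causes against the information that it yields.

Marbán, Rutten, and Vredeveld [17] asked how much a simple policy loses by disregarding this trade-off. For two exponential job classes with independent gamma priors, they proved a tight performance guarantee of 2 for SEPT and for its adaptive version ℓ-SEPT. For $m$ classes they announced a guarantee of $m$, which is tight for SEPT. Hence learning can be worth a factor of $m$.

With independent priors, this gain is realized by an index policy [14]. Often, however, the classes are related. They may share a tool, a supplier, or a subroutine, and then an observation in one class changes the beliefs about many others. We ask how much of the factor $m$ an efficient policy can be guaranteed to recover in this situation. The answer is almost none of it.

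**Problem definition.** There are $m$ classes $J_1,\dots,J_m$. Class $J_i$ contains $n_i$ jobs, each of weight $w_i>0$. A hidden parameter $\Theta$ is drawn once from a known prior. Given $\Theta$, all processing times are independent, and the distribution of a job is determined by $\Theta$ and its class. All jobs are available at time zero, there are no precedence constraints, and preemption is not allowed.

A *policy* chooses the next job, possibly at random, from the processing times observed so far. Idle time reveals nothing, so we disregard it. The cost of a policy $\Pi$ is $\mathbf E[\Pi]=\mathbf E[\sum_j w_jC_j]$, and $\mathrm{OPT}$ is the infimum of this cost over all policies. In particular, the benchmark does not know $\Theta$ either. A policy has *performance guarantee* $\rho$ if $\mathbf E[\Pi]\le\rho\,\mathrm{OPT}$.

In all complexity statements, the prior has finite support. The input lists each value of $\Theta$, its probability, and the $m$ distributions that it determines. All numbers in our hard instances, including the $n_i$, are ratios of polynomially bounded integers. Updating the beliefs and simulating a policy are therefore easy.

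**Related work.** Bayesian scheduling goes back to Gittins and Glazebrook [9]. Hamada and Glazebrook [14] give optimal index policies for weighted exponential classes with independent priors, and Burnetas and Katehakis [2] treat two classes of which one is known. Glazebrook and Owen [10] relate the value of adaptivity to the peakedness of the prior. Models with dependent processing times appear in Glazebrook and Whitaker [11] and in recent work of Dugois, Fagnon, and Lucarelli [6]. We know of no earlier inapproximability result for Bayesian single machine scheduling.

For independent jobs on parallel machines, Moseley, Pruhs, Uetz, and Zhou [18] prove that computing the exact optimum is #P-hard. Papadimitriou [19] proves PSPACE-hardness for a stochastic scheduling problem with precedence constraints, and Papadimitriou and Tsitsiklis [20] prove it for restless bandits. Condon, Feigenbaum, Lund, and Shor [5] use probabilistic proof systems to show that several games against nature are PSPACE-hard to approximate. Those PSPACE reductions use constraints on the actions or a state that changes with them. In our problem the hidden state is fixed, every order is feasible, and every policy processes the same jobs.

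Golovin and Krause [13] prove near-linear inapproximability for general adaptive coverage problems, unless the polynomial hierarchy collapses. In contrast, Pandora's box with explicitly listed correlated values has a nearly logarithmic approximation, as shown by Chawla, Gergatsouli, McMahan, and Tzamos [4]. They also study mixtures of product distributions, which is the input model used here.

**Our results.** In Section 3, we observe that the guarantee $m$ of SEPT and ℓ-SEPT holds for all weights and all priors with finite means. Our main result, Theorem 3 in Section 5, is that for every fixed $\epsilon>0$ it is PSPACE-hard to approximate $\mathrm{OPT}$ within the following factors.

| Setting | Weights | Distributions given $\Theta$ | Jobs per class | Factor $\rho$ |
|---|---|---|---|---|
| (a) | unit | mixtures of at most two exponentials | polynomially many | $m^{1-\epsilon}$ |
| (b) | two values | exponential | one | $m^{1-\epsilon}$ |
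| (c) | unit | exponential | one | $m^{1/8-\epsilon}$ |

Thus, in settings (a) and (b), the guarantee of SEPT is optimal among polynomial-time policies up to a factor $m^\epsilon$, unless PSPACE = BPP. The bound in setting (c) does not match the upper bound.

PSPACE-hardness also limits what precomputation can achieve. Unless the polynomial hierarchy collapses, no circuits of polynomial size attain these factors on all instances (Corollary 1). Settings (b) and (c) remain hard when the prior is a finite mixture of products of gamma distributions (Corollary 2). The priors of [14,17] are the mixtures with one component.

The proof has two steps. Section 4 proves hardness of a game in which items may be opened only after suitable other items. Section 5 enforces the rules of this game through the beliefs of the scheduler alone.

Several ingredients are borrowed. Without randomness, the game is a form of AND/OR scheduling [12], or of the minimum monotone satisfying assignment problem [1]. We start from the interactive proof for PSPACE [16,22,23]. The noise in the processing times takes the place of the verifier, in the spirit of the Fiat–Shamir transformation [8] and of proofs of work [7]. We use the round-by-round form of soundness [3] and a variant of the superimposed codes of Kautz and Singleton [15].

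## 2 Preliminaries and Scheduling Policies

### 2.1 Bayesian Scheduling Policies

Let $X_j$ be the processing time of job $j$, and write $\mu_j(\Theta)=\mathbf E[X_j\mid\Theta]$ and $\mu_j=\mathbf E[X_j]$. SEPT processes the jobs in non-decreasing order of $\mu_j/w_j$. The policy ℓ-SEPT always starts a job that minimizes the posterior expected processing time divided by the weight. For unit weights, these are the policies of [17].

Given $\Theta$, the history that precedes the start of job $j$ is independent of $X_j$. Hence, for every policy and every event $A$ determined by that history,

$$\mathbf E[X_j\mathbf 1_A]=\mathbf E[\mu_j(\Theta)\mathbf 1_A]. \tag{1}$$

A history always includes the private random choices of the policy.

### 2.2 Beliefs as Precedence Constraints

The following example shows the mechanism behind the reduction.

*Example 1.* Jobs $u$ and $v$ normally are exponential with rate 1. For one unlikely value of $\Theta$, job $v$ has a very large mean and job $u$ has a very large rate $K$. Starting $v$ while much weight is waiting is then expensive in expectation.

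If $u$ is processed first and takes time $x$, the odds of the unlikely value are multiplied by $Ke^{-(K-1)x}$. For sufficiently large $x$ the risk becomes negligible, whereas for small $x$ it remains. In effect, $v$ is locked until $u$ has been processed and has taken long enough.

## 3 Upper Bound on Performance Guarantees

The following theorem extends the bound announced in [17] to weights and dependent classes.

**Theorem 1.** *For every instance with $m$ classes and finite means $\mu_j$,*

$$\mathbf E[\ell\text{-SEPT}]\le \mathbf E[\mathrm{SEPT}]\le m\cdot\mathrm{OPT}.$$

*Proof.* For a pair of jobs, let $\Delta_{jj'}=w_{j'}X_j$ if $j$ precedes $j'$, and $\Delta_{jj'}=w_jX_{j'}$ otherwise. The objective equals $\sum_jw_jX_j+\sum_{\{j,j'\}}\Delta_{jj'}$.

Let $H$ be the history at the moment when ℓ-SEPT starts the first job of the pair. Under ℓ-SEPT,

$$\mathbf E[\Delta_{jj'}]=\mathbf E\big[\min\{w_{j'}\mathbf E[X_j\mid H],\,w_j\mathbf E[X_{j'}\mid H]\}\big]\le\min\{w_{j'}\mu_j,\,w_j\mu_{j'}\}.$$

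The right-hand side is the contribution of the pair under SEPT. This proves the first inequality.

Now index means and weights by classes. By (1), a pair within class $J_i$ contributes $w_i\mu_i$ under every policy. Therefore

$$\mathrm{OPT}\ge \mathrm{LB}:=\sum_i w_i\mu_i\,\frac{n_i(n_i+1)}2 .$$

Put $x_i=n_i\sqrt{w_i\mu_i}$. Bounding each minimum by a geometric mean gives

$$\mathbf E[\mathrm{SEPT}]\le \mathrm{LB}+\sum_{i<i'}x_ix_{i'}\le \mathrm{LB}+\frac{m-1}2\sum_ix_i^2\le m\cdot\mathrm{LB}. \qquad\square$$

## 4 Hardness of Locking Games

A *locking game* has finitely many *items*, each of which is a *coin* or a *gate*. One gate is the *target*. Every item $v$ has a list of *clauses*. A clause is either a possibly empty set of gates or a set consisting of one coin, and it does not contain $v$. The *size* of the game is the number of items, plus the number of clauses, plus the total cardinality of the clauses.

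The coins have hidden values, which are independent and exponential with rate 1. A player opens items one at a time and sees the value of each opened coin. In a play *at threshold* $\sigma$, an item is *on* if it is an opened gate or an opened coin of value at least $\sigma$. An item may be opened only when each of its clauses contains an item that is on. The player wins by opening the target.

We reduce from deciding whether a quantified Boolean formula $\Phi$ is true. The player will act as the prover in an interactive proof. The obstacle is that opening an item never prevents a later move. A cheating player can pursue many transcripts at once and combine their parts. The construction must prevent this even when the number of opened items is nearly linear in the size of the game.

Fix integers $k>g\ge7$ and put $\gamma=g/k$. Exponents written as $O(1)$ are absolute constants, independent of $k$, $g$, and $\Phi$.

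### 4.1 Transcripts as Words

We use Shen's version [23] of Shamir's protocol [22].

**Fact 1.** *There is a polynomial $d=d(|\Phi|)$ such that, for every prime $q>d$, the formula $\Phi$ has a protocol of the following form. The number of rounds is fixed and at most $d$. In round $i$, the prover sends a polynomial $f_i$ over $\mathbb F_q$ of degree less than $d$ and receives an answer $r_i\in\mathbb F_q$. Acceptance of a complete transcript is decidable in time polynomial in $|\Phi|$ and $\log q$.*

1. *If $\Phi$ is true, some strategy of the prover leads to acceptance for every sequence of answers.*
2. *If $\Phi$ is false, every partial transcript $(f_1,r_1,\dots,f_i)$ has a set of at most $d$ lucky answers, such that every accepted transcript contains a lucky answer.*

The lucky answers are the points at which an incorrect $f_i$ agrees with the correct polynomial of that round. Only such an answer can turn a false claim into a true one.

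For an odd prime $T$, we identify the alphabet $\Sigma=\{0,\dots,T-1\}$ with $\mathbb F_T$. Choose a prime $q$ with $T^k<q<2T^k$. A round is encoded by $d\lceil\log_2q\rceil$ letters whose parities spell the coefficients of $f_i$ modulo $q$, followed by $k$ letters that spell $r_i$ in base $T$. Let $D$ be the total length of the encoding. Every word in $\Sigma^D$ then describes a transcript, and we call the word *accepted* if this transcript is.

Put $\lambda=D\lceil\log_2T\rceil$. For a word $z$ of length at most $D$, let $z[1],\dots,z[\lambda]$ be its binary representation, padded with zeros.

Both $\lambda$ and the circuit size of the acceptance test are polynomial in $|\Phi|$ and $k\log T$. We can therefore choose $T$ polynomial in $|\Phi|$ such that

$$T\ge\max\{|\Phi|,\ d,\ k^2\lambda\} \tag{2}$$

and acceptance is decided by a circuit of size at most $T$. We also assume throughout that $T$ exceeds a sufficiently large constant depending on $k$. Fact 1 now takes the following form.

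**Lemma 1.**

1. *If $\Phi$ is true, there is a map $\chi$ from words to $\{0,1\}$ such that every $z\in\Sigma^D$ satisfying $z_{t+1}\equiv\chi(z_1\cdots z_t)\pmod 2$ for all $0\le t<D$ is accepted.*
2. *If $\Phi$ is false, there is for every word $u$ a set $Y(u)\subseteq\Sigma^k$ with $|Y(u)|\le T$, such that every accepted word has a prefix $us$ with $s\in Y(u)$.*

*Proof.* For the first part, $\chi$ gives the next bit of the prover's message, and is arbitrary within an answer. For the second part, $Y(u)$ consists of the encodings of lucky answers if $u$ ends with a complete message of the prover, and is empty otherwise. Each answer has at most one encoding, because $q>T^k$. $\square$

### 4.2 Construction of the Game

There are exponentially many words, so they have to share items. The *slot* $\pi(z)$ of a word $z$ of length $t\in\{1,\dots,D\}$ consists of its *level* $t$ and its last $\min\{t,k\}$ letters. There are at most $DT^k$ slots, and a slot of level at most $k$ contains only one word.

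The slot of $za$ is determined by $\pi(z)$ and the letter $a$. We call $\pi(z)$ a *predecessor* of $\pi(za)$. Every slot has at most $T$ predecessors.

Each slot $\pi$ has one coin $(\pi,x,y,i,b)$ for all $x,y\in\mathbb F_T$, $1\le i\le\lambda$, and $b\in\{0,1\}$. Let $h_x(z)=\sum_t z_tx^{t-1}\in\mathbb F_T$. The *footprint* of a nonempty word $z$ is

$$F(z)=\big\{(\pi(z),x,h_x(z),i,z[i]) : x\in\mathbb F_T,\ 1\le i\le\lambda\big\}.$$

It has $T\lambda$ coins. The empty word has an empty footprint. Distinct words $z,z'$ of one slot have the same length, so $h_x(z)=h_x(z')$ for fewer than $D$ values of $x$. In particular,

$$|F(z)\cap F(z')|\le D\lambda. \tag{3}$$

The next lemma shows that a monotone circuit can read up to $k$ superimposed footprints without mixing them. Our monotone circuits consist of binary AND and OR gates. We identify an input with the set of variables that are true.

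**Lemma 2.** *Let $\pi$ be a slot, and let $Q$ be a predicate on its words, given by a Boolean circuit of size $T^{O(1)}$. One can construct in polynomial time a monotone circuit $\Gamma_{\pi,Q}$ of size $T^{O(1)}$ with the following properties for every set $A$ of coins of $\pi$.*

1. *If $F(z)\subseteq A$ for a word $z$ of $\pi$ that satisfies $Q$, then $\Gamma_{\pi,Q}(A)=1$.*
2. *Let $Z$ be a set of at most $k$ words of $\pi$ with $A\subseteq\bigcup_{z\in Z}F(z)$. If $\Gamma_{\pi,Q}(A)=1$, then some $z\in Z$ satisfies $Q$ and has $F(z)\subseteq A$.*

*Proof.* Fix $x,y$, and call the coins $v_{i,b}=(\pi,x,y,i,b)$ the *cell* $(x,y)$. The cell *spells* $z$ if its true variables are exactly the $v_{i,z[i]}$.

By De Morgan's laws, a Boolean circuit for a predicate $P$ can be converted, with constant-factor overhead, into a circuit that negates only its inputs. Replace the literals $z[i]$ and $\neg z[i]$ by $v_{i,1}$ and $v_{i,0}$. This gives a monotone circuit $P^{x,y}$ that outputs $P(z)$ whenever the cell spells $z$.

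For each coin $v$ of $\pi$, let $P_v(z)$ be the predicate $v\notin F(z)$. Define

$$G_{x,y}=\bigwedge_{i=1}^{\lambda}(v_{i,0}\vee v_{i,1})\ \wedge\ Q^{x,y}\ \wedge\bigwedge_{v\text{ coin of }\pi}\big(P_v^{x,y}\vee v\big),\qquad \Gamma_{\pi,Q}=\bigwedge_{x}\bigvee_yG_{x,y}.$$

A slot has $2\lambda T^2$ coins, so the size is $T^{O(1)}$.

For the first property, monotonicity lets us assume $A=F(z)$. For each $x$, the cell $(x,h_x(z))$ spells $z$, and $G_{x,h_x(z)}$ is true.

For the second property, note that $\binom k2D<T$ by (2). Hence there is an $x$ for which $h_x$ is injective on $Z$. Choose $y$ such that $G_{x,y}$ is true. By the first conjunct, the cell $(x,y)$ has a true variable for every $i$. All these variables lie in the footprint of the unique $z\in Z$ with $h_x(z)=y$, so the cell spells $z$. The second conjunct now gives $Q(z)$, and the third gives $F(z)\subseteq A$. $\square$

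We assign circuits to the coins and to the target as follows.

- Let $v$ be a coin in a slot of level at least 2 with last letter $a$. For each predecessor $\pi'$ of this slot, $v$ receives the circuit $\Gamma_{\pi',Q}$, where $Q(z)$ is the predicate $v\in F(za)$.
- For each slot $\pi$ of level $D$, the target receives the circuit $\Gamma_{\pi,Q}$, where $Q$ is acceptance.

Every node of every such circuit becomes a gate of the game. An input node for a coin $u$ has the clause $\{u\}$. An OR node has one clause containing its two inputs, and an AND node has a singleton clause for each input. Every coin of level at least 2, and the target, has one clause, consisting of the output nodes of its circuits.

Finally, consider the slot of a one-letter word $a$. The coins in $F(a)$ have no clauses. Each other coin of this slot has the empty clause and can never be opened.

The game has size $T^{k+O(1)}$, and for fixed $k$ it can be constructed in polynomial time. Evaluate each circuit on the coins that are currently on. Induction over the nodes gives two properties for the target and for each coin of level at least 2.

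- **(P1)** It can be opened only if one of its circuits is true.
- **(P2)** If one of its circuits is true, it can be opened after opening $T^{O(1)}$ gates.

We set

$$\kappa=\frac{k-1}{kT\lambda},\qquad \tau=\kappa\ln T,\qquad L=T^{g-6}.$$

### 4.3 Bounds on the Winning Probability

**Lemma 3.** *If $\Phi$ is true, there is a player who never opens more than $T^{O(1)}$ items and wins at threshold $\tau$ with probability at least $1-T^{-k}$.*

*Proof.* The player maintains a word $z$ all of whose footprint is on, starting with the empty word. For every letter $a$ of parity $\chi(z)$, the player opens all coins of $F(za)$. This is allowed at level 1 by construction, and at later levels by Lemma 2 and (P2). If all of some $F(za)$ is on, the player continues with $za$. Otherwise the player gives up.

At least $T/3$ letters are tried in each step. Their footprints lie in different slots of a level at which no coin was opened before. Each footprint is therefore entirely on, independently, with probability $e^{-\tau T\lambda}=T^{-1+1/k}$. The probability of ever giving up is at most

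$$D\exp(-T^{1/k}/3)\le T^{-k}.$$

If the word reaches length $D$, it is accepted by Lemma 1, and the target can be opened by Lemma 2 and (P2). The player opens at most $DT^2\lambda$ coins, and $T^{O(1)}$ gates for each of them and for the target. $\square$

**Lemma 4.** *If $\Phi$ is false, every randomized player who opens at most $L$ items wins at threshold $\gamma\tau$ with probability at most $1/4$.*

*Proof.* Fix the private random choices of the player. We accompany the play by an observer who *tests* words. Testing $z$ reveals the values of all coins in $F(z)$, and $z$ *passes* if they are all at least $\gamma\tau$. Initially the empty word is tested, and it passes.

Just before the player opens a coin, the observer marks its slot. The observer then repeatedly tests, in a fixed order, any untested word $za$ whose slot is marked and whose parent $z$ has passed. If this would require testing a $(k+1)$st word of some slot, the experiment ends with an *overflow*. At most $kL+1\le T^{g-5}$ words are tested. Every proper prefix of a tested word has passed earlier.

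*Step 1: until an overflow, every opened coin lies in the footprint of a tested word.* We use induction over the play. For a coin of level 1 the claim is immediate.

Suppose that the player is about to open a coin $v$ of a higher level, in a slot with last letter $a$. By (P1), one of its circuits $\Gamma_{\pi',Q}$ is true. By induction, the coins of $\pi'$ that are on lie in the footprints of at most $k$ tested words. Lemma 2 yields a tested word $z$ with $v\in F(za)$ whose whole footprint is on. This word has passed. Since the slot of $v$ is marked, $za$ is tested before $v$ is opened, unless an overflow occurs.

The same argument applies to the target. Thus, if the player wins without an overflow, some accepted word has passed.

*Step 2: each test is unlikely to pass.* By Step 1, the player sees only values that the observer has revealed. The next word to be tested is therefore determined by revealed values, and the other values remain independent and exponential with rate 1.

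By (2) and (3), the footprint of the next word has at least $T\lambda-kD\lambda\ge(1-1/k)T\lambda$ unrevealed coins. Conditioned on the past, every test of a nonempty word thus passes with probability at most

$$p=e^{-\gamma\tau(1-1/k)T\lambda}=T^{-\gamma(1-1/k)^2}.$$

Note that

$$p^{k-1}=T^{-g(1-1/k)^3}\le T^{3-g}. \tag{4}$$

We will use the following consequence. Suppose that a rule selects tests of nonempty words, deciding on each test before seeing its result. Then the probability that at least $r$ tests are selected and the first $r$ of them pass is at most $p^r$.

*Step 3: an overflow is unlikely.* Fix a slot of level $t>k$ with suffix $s\in\Sigma^k$, and a set $I$ of $k+1$ positions in the sequence of tests. Select the tests of the words $us'$, where $u$ has length $t-k$ and was tested at a position in $I$, and $s'$ is a nonempty proper prefix of $s$. This is a valid rule, because $u$ is tested before $us'$. It selects at most $(k+1)(k-1)$ tests.

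An overflow in this slot involves $k+1$ distinct words $us$ whose proper prefixes have all passed. Hence, for some $I$, exactly $(k+1)(k-1)$ tests are selected and all of them pass. By (4) and a union bound over slots and sets $I$, the probability of an overflow is at most

$$DT^k\big(T^{g-5}p^{k-1}\big)^{k+1}\le T^{k+1}\,T^{-2(k+1)}\le 1/T.$$

*Step 4: an accepted word is unlikely to pass.* If one passes, Lemma 1 gives a tested word $u$ and an $s\in Y(u)$ such that $us'$ passes for all $k$ nonempty prefixes $s'$ of $s$. Fix the position at which $u$ is tested and the rank of $s$ in $Y(u)$, and select the tests of these words $us'$. A union bound over positions and ranks gives probability at most $T^{g-5}\cdot T\cdot p^k\le1/T$.

Altogether, the player wins with probability at most $2/T\le1/4$. $\square$

Lemmas 3 and 4 yield the following theorem.

**Theorem 2.** *There is an absolute integer constant $c\ge2$ with the following property. For fixed integers $k>g\ge7$, the construction above maps $\Phi$ in polynomial time to a locking game of size at most $T^{k+c}$ such that:*

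1. *if $\Phi$ is true, a player who opens at most $T^c$ items can win at threshold $\tau$ with probability at least $1-T^{-k}$;*
2. *if $\Phi$ is false, every player who opens at most $L=T^{g-6}$ items wins at threshold $\gamma\tau$ with probability at most $1/4$.*

The two different thresholds are needed because the likelihood ratio in Example 1 is continuous. Between the thresholds it changes by a polynomial factor.

## 5 Lower Bounds for Efficient Policies

We now turn the game of Theorem 2 into a scheduling instance. Most of the weight belongs to a collection of bulk classes, of which one unknown class is slow. Winning the game reveals the slow class, while breaking a rule of the game risks starting a very long job.

### 5.1 The Scheduling Instance

Let $N=T^{k+c+1}$, and let $R=T^r$ be the least integer power of $T$ with

$$R^{1-\gamma}\ge NL. \tag{5}$$

Put $K=r/\kappa$, $K'=KNL$, and $\tau'=\tau/(NL)$. Then $K\ge1$, $\tau\le1$, and

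$$e^{K\tau}=e^{K'\tau'}=R. \tag{6}$$

There are $B$ *bulk classes*, numbered $0,\dots,B-1$. Each has $n_0$ jobs of weight $w$. For the three settings of the introduction we choose

$$(B,n_0,w)=\begin{cases}(L,\ NR,\ 1)&\text{in setting (a)},\\ (L,\ 1,\ NR)&\text{in setting (b)},\\ (NR,\ 1,\ 1)&\text{in setting (c)}.\end{cases}$$

In all cases $B\ge L$, and the total bulk weight $W=Bn_0w$ is at least $NR$.

Add to the game $\lceil\log_2B\rceil\le T$ gates, called *keys*. The only clause of each key consists of the target. The enlarged game has size at most $N$. Each of its items becomes a class with one job of weight 1.

The parameter is a pair $\Theta=(S,\beta)$ of independent random variables. The index $\beta$ is uniform on $\{0,\dots,B-1\}$. A *trap* is a pair $(v,C)$ of an item and one of its clauses. The variable $S$ equals each trap with probability $1/(NL)$, and equals $0$ otherwise. Thus $\Pr[S\ne0]\le1/L$. Given $\Theta$, the jobs are independent with the following distributions.

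- If $S=0$, item jobs are exponential with rate 1, except that the $i$th key has rate $K'$ when the $i$th bit of $\beta$ is 1.
- If $S=(v,C)$, the same holds with these changes: job $v$ has mean $RL$, a coin in $C$ has rate $K$, and every gate in $C$ has rate $K'$.
- Bulk jobs outside class $\beta$ are *short*, that is, exponential with mean $1/(Bn_0)$. Each job of class $\beta$ is *long* with probability $1/n_0$ and short otherwise. A long job is exponential with mean $L$.

When $n_0=1$, all these distributions are exponential. For fixed $k$, the instance has polynomial size, and all its numbers are ratios of polynomially bounded integers.

### 5.2 Bounds on the Optimal Value

**Lemma 5.** *If $\Phi$ is true, then $\mathrm{OPT}\le2T^cW$.*

*Proof.* Consider the following policy.

In the first phase, it follows the player of Theorem 2. It opens an item by processing its job, and it uses the processing time of a coin as its value. It abandons the play if a gate takes less time than $\tau'$. If the play is won and not abandoned, the policy processes all keys. It then forms a guess $\hat\beta$ whose $i$th bit is 1 exactly when the $i$th key takes less time than $\tau'$. If no valid index is obtained in this way, it sets $\hat\beta=0$.

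In the second phase, the policy processes the bulk classes, with class $\hat\beta$ last. In the third phase, it processes the remaining items.

The first phase contains at most $T^c+T$ jobs. Given $\Theta$, each has mean at most 1, except for job $v$ when $S=(v,C)$. In that case, $v$ is processed in the first phase only if a coin in $C$ takes time at least $\tau$ or a gate in $C$ takes time at least $\tau'$. By (6), this has probability at most $|C|/R$. By (1), the expected length of the first phase is at most

$$T^c+T+\sum_{(v,C)}\frac1{NL}\cdot\frac{|C|}R\cdot RL\le T^c+T+1.$$

The guess can be wrong only if $S\neq0$, or if $S=0$ and one of three things happens: the player loses, a gate of rate 1 takes less than $\tau'$, or a key of rate $K'$ takes at least $\tau'$. Therefore

$$\Pr[\hat\beta\ne\beta]\le\frac1L+T^{-k}+N\tau'+\frac TR\le\frac4L.$$

The short jobs have expected total length at most 1. The total length of the long jobs has mean $L$, and it is independent of $\Theta$ and the item jobs. If $\hat\beta=\beta$, the long jobs delay no bulk jobs outside their own class, which has weight $W/B$. Hence the bulk jobs contribute at most

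$$W\big(T^c+T+2+L\Pr[\hat\beta\ne\beta]\big)+\frac WB\,L\le W(T^c+T+7).$$

The expected length of the whole schedule is at most $N+R+1+L\le4R$. The item jobs thus contribute at most $4NR\le4W$. The total is at most $W(T^c+T+11)\le2T^cW$. $\square$

**Lemma 6.** *If $\Phi$ is false, then $\mathrm{OPT}\ge LW/96$.*

*Proof.* Fix a policy $\Pi$. Call a job *early* if fewer than $Bn_0/2$ bulk jobs have been completed when it starts. Its processing time enters completion times of total weight at least $W/2$. By (1),

$$\mathbf E[\Pi]\ge\frac W2\,M,\qquad\text{where } M=\mathbf E\Big[\sum_{j\text{ early}}\mu_j(\Theta)\Big].$$

It suffices to prove $M\ge L/48$.

Interpret the processing of item jobs as a play at threshold $\gamma\tau$. Stop at the first decision time at which one of the following conditions holds, checking them in the order given.

- $E_0$: the target has been processed.
- $E_1$: $L$ item jobs have been processed.
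- $E_2$: at least $Bn_0/2$ bulk jobs have been processed.
- $E_3$: the next job chosen is an item $v$ with a clause in which no item is on.

Exactly one of these four outcomes occurs. All jobs processed before the stop are early, and so is $v$ in outcome $E_3$. The items processed before the stop form a legal play with at most $L$ items, and none of them is a key.

Let $\Pr_0$ be the reference measure under which all jobs are independent, all item jobs have rate 1, and all bulk jobs are short. Under this measure, the times of gates and bulk jobs serve only as private randomness for the player. Theorem 2 gives $\Pr_0[E_0]\le1/4$. Hence

$$\max\{\Pr\nolimits_0[E_1],\ \Pr\nolimits_0[E_2],\ \Pr\nolimits_0[E_3]\}\ge1/4. \tag{7}$$

Consider a history without keys that contains $a_i$ jobs of bulk class $i$. Given $\Theta=(0,i)$, its likelihood ratio with respect to $\Pr_0$ is at least

$$(1-1/n_0)^{a_i}, \tag{8}$$

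where $0^0=1$. If the history has fewer than $Bn_0/2$ bulk jobs, then Bernoulli's inequality gives

$$\frac1B\sum_i(1-1/n_0)^{a_i}\ge1-\frac{\sum_ia_i}{Bn_0}\ge\frac12. \tag{9}$$

This applies to the stopped history in outcome $E_3$. It also applies in outcome $E_1$, since there the last job was an item and $E_2$ did not hold when it started.

*Outcome $E_1$.* By (8) and (9), we have $\Pr[E_1\mid S=0]\ge\Pr_0[E_1]/2$. When $S=0$ and $E_1$ occurs, there are $L$ early jobs of mean 1. As $\Pr[S=0]\ge1/2$,

$$M\ge\frac L4\Pr\nolimits_0[E_1].$$

*Outcome $E_2$.* For a job $j$ of bulk class $i$, let $A_j$ be the event that it is processed before the stop. This event is determined by the history at the start of $j$. On $A_j$, that history contains no key and at most $n_0-1$ jobs of class $i$. Since $(1-1/n_0)^{n_0-1}\ge1/3$, the bound (8) gives

$$\Pr[A_j\mid\Theta=(0,i)]\ge\Pr\nolimits_0[A_j]/3.$$

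Moreover, $\Pr[\Theta=(0,i)]\ge1/(2B)$ and $\mu_j(0,i)\ge L/n_0$. Summing over all bulk jobs yields

$$M\ge\frac{L}{6Bn_0}\sum_j\Pr\nolimits_0[A_j]\ge\frac L{12}\Pr\nolimits_0[E_2].$$

*Outcome $E_3$.* Partition $E_3$ into events $E_{v,C}$, according to the chosen item $v$ and its first violated clause $C$. A stopped history in $E_{v,C}$ contains neither $v$ nor a gate of $C$. If it contains a coin of $C$, this single coin took some time $x<\gamma\tau$.

Changing $S$ from $0$ to $(v,C)$ therefore multiplies the likelihood of this history either by 1 or by

$$Ke^{-(K-1)x}\ge e^{-K\gamma\tau}=R^{-\gamma}.$$

Together with (9), this gives $\Pr[E_{v,C}\mid S=(v,C)]\ge R^{-\gamma}\Pr_0[E_{v,C}]/2$. When $S=(v,C)$ and $E_{v,C}$ occurs, job $v$ is early and has mean $RL$. By (5),

$$M\ge\sum_{(v,C)}\frac1{NL}\cdot\frac{R^{-\gamma}}2\Pr\nolimits_0[E_{v,C}]\cdot RL\ge\frac L2\Pr\nolimits_0[E_3].$$

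The three bounds and (7) give $M\ge L/48$. $\square$

### 5.3 Inapproximability

Combining Lemmas 5 and 6, we obtain the main result.

**Theorem 3.** *Fix $\epsilon>0$. Given an instance with $m$ classes and an explicitly listed finite prior, and given a number $U\ge1$, it is PSPACE-hard to distinguish $\mathrm{OPT}\le U$ from $\mathrm{OPT}>\rho U$ in each of the following settings:*

- *(a) $\rho=m^{1-\epsilon}$, all weights are 1, and given $\Theta$ each distribution is a mixture of at most two exponentials;*
- *(b) $\rho=m^{1-\epsilon}$, there are two distinct weights, each class has one job, and given $\Theta$ all jobs are exponential;*
- *(c) $\rho=m^{1/8-\epsilon}$, all weights are 1, each class has one job, and given $\Theta$ all jobs are exponential.*

*This holds even if all numbers are ratios of polynomially bounded integers.*

*Proof.* We may assume $\epsilon<1/8$. Put $U=2T^cW$. By Lemmas 5 and 6, a true formula gives $\mathrm{OPT}\le U$, and a false formula gives

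$$\frac{\mathrm{OPT}}U\ge\frac{L}{192\,T^c}>T^{g-c-7}.$$

For (a) and (b), choose $g=k-1$. Then $m\le N+L\le T^{k+c+2}$. For large $k$, the ratio thus exceeds $m^{(k-c-8)/(k+c+2)}$, and this exponent tends to 1.

For (c), choose $k$ even and $g=k/2$. Then $R=(NL)^2$ and $m\le N+N^3L^2\le T^{4k+3c}$. For large $k$, the ratio exceeds $m^{(k/2-c-7)/(4k+3c)}$, and this exponent tends to $1/8$.

In each case, a sufficiently large constant $k$ completes the proof. $\square$

Theorem 3 concerns the optimal value, but it transfers to policies. A *polynomial-time policy* is a possibly randomized algorithm that chooses each job in time polynomial in the instance size, with access to the binary digits of the observed times.

A *circuit policy* for an instance is a Boolean circuit that receives the list of completed jobs and a fixed number of digits of each observed time, and outputs the next job. An invalid output stands for the first unprocessed job. The circuit may depend on the instance in an arbitrary way. For example, it may contain precomputed index tables.

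**Corollary 1.** *Consider any of the three settings of Theorem 3, with its factor $\rho$.*

1. *If a polynomial-time policy has performance guarantee $\rho$ on all instances, then* PSPACE = BPP.
2. *If every instance has a circuit policy with guarantee $\rho$ whose size is bounded by a fixed polynomial in the instance size, then* PSPACE = MA, *and the polynomial hierarchy collapses.*

*Proof.* Apply the reduction with $\epsilon/2$. Since $m\ge T$ and $T$ can be taken larger than any given constant, we may assume that $\mathrm{OPT}\le U$ or $\mathrm{OPT}>4\rho U$.

Under every policy, the objective is at most the total weight times the total processing time. On our instances, this quantity has a polynomially bounded second moment. Polynomially many digits of the processing times can be sampled in polynomial time with exponentially small statistical error. By Chebyshev's inequality, polynomially many simulations therefore estimate the cost of a given policy within $U$, with probability at least $2/3$.

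Accept $\Phi$ if the estimate is at most $2\rho U$. If $\Phi$ is true, a policy with guarantee $\rho$ is accepted with probability at least $2/3$. If $\Phi$ is false, every policy is rejected with probability at least $2/3$.

In the first case, this is a BPP algorithm for a PSPACE-complete problem. In the second case, Merlin sends the circuit and Arthur runs the simulation. $\square$

The hardness does not depend on the prior having atoms.

**Corollary 2.** *Parts (b) and (c) of Theorem 3 also hold when the prior on the vector of rates is an explicitly listed finite mixture of products of gamma distributions.*

*Proof.* Start again from instances with $\mathrm{OPT}\le U$ or $\mathrm{OPT}>4\rho U$. Multiply the rate of each job by an independent gamma variable $G$ with shape and rate $\alpha\ge3$. This gives a prior of the required form.

The total variation distance between exponentials of rates $\theta$ and $G\theta$ is at most $|G-1|$, and $\mathbf E|G-1|\le\alpha^{-1/2}$. The old and new vectors of processing times can thus be coupled so that they differ with probability at most $m\alpha^{-1/2}$.

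Since $\mathbf E[G^{-2}]\le9/2$, the second moment of the objective has a polynomial bound in both models, uniformly over policies and over $\alpha$. By the Cauchy–Schwarz inequality, a polynomially large $\alpha$ changes the cost of every policy by at most 1. The new optimum is then at most $2U$ or greater than $2\rho U$. $\square$

## 6 Concluding Remarks

For dependent job classes, SEPT attains the guarantee $m$ without using any observation. In settings (a) and (b), improving this to $m^{1-\epsilon}$ is PSPACE-hard, although the prior is listed explicitly and the schedule is subject to no precedence constraints. The result relies on dependence between the classes. It makes no claim about the independent priors of [14,17].

Two questions remain open. First, for jobs that are both unweighted and exponential, we have only located the best achievable exponent of $m$ between $1/8$ and 1, assuming PSPACE $\ne$ BPP. Second, our priors use rare parameter values under which some means change by polynomial factors. It would be useful to know which restrictions on the dependence, such as a small number of common factors, allow a constant performance guarantee in polynomial time.
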